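\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GF}{\mathrm{GF}(2)}
\newcommand{\SR}{\mathrm{SR}}

\begin{document}

\title{Probabilistic Error Analysis of Stochastic Rounding with Limited
Independence: Summation, Horner's Algorithm, and Shift-Register Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic rounding (SR) reduces the error of a chain of $h$ floating-point
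operations from order $hu$ to order $\sqrt h\,u$, where $u$ is the unit roundoff.
The standard proofs assume that every rounding receives fresh random bits, whereas
implementations often take these bits from a small linear feedback shift register
(LFSR). We determine the cost of this dependence up to logarithmic factors, in the
absence of overflow and underflow. Consider an expression tree in $+,-,\times$ with
$N$ operations and chain length $h$, whose roundings use $K$-wise independent words
of $r$ bits. We prove that, with any fixed probability less than one, the relative
error is at most the condition number times
$\mathcal O\bigl((\sqrt h+h2^{-r}+h\log(2N)/K)\,u\bigr)$, provided that this factor
is below an absolute constant. Apart from the logarithm, each of the three terms is
attained by summation and by Horner's algorithm when $h^2u\le1$. In the same range of
precisions, every $\GF$-linear generator with $L\le h-2$ state bits incurs an error
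$\Omega(hu/L)$ on some well-conditioned recursive sum, however large $r$ is. The
square-root bound for recursive summation therefore requires $\Omega(\sqrt h)$ state
bits from such a generator. We show that, with $r=\lceil(\log_2h)/2\rceil$, order
$\sqrt h\log^2h$ state bits suffice for almost every LFSR with irreducible feedback.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A long floating-point computation commits many rounding errors, and under a
deterministic rounding mode they can all have the same sign. Stochastic rounding (SR)
chooses each rounding direction at random, so that the errors tend to cancel.
Martingale arguments then replace worst-case bounds of order $hu$ by probabilistic
bounds of order $\sqrt h\,u$, where $u$ is the unit roundoff and $h$ is the length of
the longest chain of rounding errors. Such bounds are known for many linear algebra
kernels~\cite{chm21}, for summation in any order~\cite{hi23}, and for sum-product
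algorithms with multilinear errors~\cite{deps25}.

Random bits have a hardware cost, so one would like to know how much randomness these
bounds need. El Arar, Fasi, Filip, and Mikaitis studied SR with $r$ random bits per
operation. They obtained bounds of order $(\sqrt h+h2^{-r})u$, first for recursive
summation and inner products~\cite{effm25}, and then for Horner's algorithm and
pairwise summation~\cite{effm26h}. The second paper proposes
$r\approx(\log_2h)/2$ as a general rule.

This rule fixes the length of the random words, under the assumption that the words
are mutually independent. In practice they come from a generator. The
survey~\cite{effm26s} describes several designs based on linear feedback shift
registers (LFSRs), as well as uses of xorshift and of the Mersenne Twister. All three
are linear over the field $\GF$ with two elements. The survey also notes that the
IEEE P3109 interim report places no requirement on the generator, and Drineas and
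Ipsen~\cite{di24} count generator design among the challenges for SR. In experiments
on differential equations, Hopkins et al.~\cite{hmlf20} found no significant
difference between a 33-bit LFSR and a much stronger generator.

One might expect very little independence to be needed, since Chernoff-type bounds
for sums hold under limited independence~\cite{sss95}. However, each rounding error
depends on all the earlier roundings through the value being rounded, and we show
that this dependence adds a third term to the error. Our results are as follows.
Overflow and underflow are excluded throughout.

\begin{enumerate}
\item For every expression tree in $+,-,\times$ with $N$ operations, $K$-wise
independent words give, with probability at least $1-\lambda$, a relative error of at
most the condition number times
\begin{equation}\label{eq:law}
  \mathcal O\Bigl(\Bigl(\sqrt{h\ln(2/\lambda)}+\frac{h}{2^r}
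  +\frac{h\ln(2N/\lambda)}{K}\Bigr)u\Bigr),
\end{equation}
provided that this factor is below an absolute constant (Theorem~\ref{thm:main}).

\item Apart from the logarithms, \eqref{eq:law} cannot be improved for any summation
tree or for Horner's algorithm when $h^2u\le1$ (Corollary~\ref{cor:sharp}).

\item For every $\GF$-linear generator with $L\le h-2$ state bits, and again for
$h^2u\le1$, there are two recursive sums of condition number at most $2$ such that,
for \emph{every} seed, one of them has relative error $\Omega(hu/L)$
(Theorem~\ref{thm:linear}). In sufficiently high precision, Horner's algorithm fails
in the same way on positive data (Theorem~\ref{thm:horner}).

\item Almost all LFSRs with irreducible feedback and $L\ge10(r+\log_2N)$ state bits
satisfy~\eqref{eq:law} with $K\ge L/(4(r+\log_2N))$ (Theorem~\ref{thm:lfsr}).
\end{enumerate}

For recursive summation and Horner's algorithm, the rule $2^r\approx\sqrt h$ thus has
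two companions, $K\approx\sqrt h$ and $L\approx\sqrt h$, which hold up to logarithmic
factors in the ranges above. We know of no earlier error analysis of these algorithms
under SR with limited independence or with a linear generator.

The upper bound builds on the ``bounded independence plus noise'' method of Haramaty,
Lee, and Viola~\cite{hlv18}. Its closest antecedent is the theorem of Forbes and
Kelley~\cite{fk18} that a program with little memory cannot distinguish independent
bits from $K$-wise independent bits to which noise has been added. Our algorithms
receive no added noise. We introduce it only in the analysis, by enclosing the
computation in interval arithmetic~\cite{moore66} and rounding outward at a small
random set of operations. Monotonicity of SR makes the enclosure valid, and its width
accounts for the third term of~\eqref{eq:law}. On the negative side, linear relations
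in shift-register sequences are known to bias random walks~\cite{bm04}. Our lower
bound shows that floating-point addition alone can turn these relations into drift.

\section{Stochastic rounding}
\label{sec:sr}

Let $\FF$ be the binary floating-point numbers with $p\ge2$ bits of precision and
unbounded exponent range, and put $u=2^{1-p}$. We write $\llfloor t\rrfloor$ and
$\llceil t\rrceil$ for the results of rounding $t\in\mathbb R$ down and up to $\FF$.
Both lie within $u\abs t$ of $t$. A \emph{word} is an element of
$\Omega=\{0,\dots,2^r-1\}$, where $r\ge1$.

\begin{definition}[Limited-precision SR]
For $\omega\in\Omega$, $2^e\le\abs t<2^{e+1}$, and $g=u2^e$, let
\begin{equation}\label{eq:sr}
  \SR(t,\omega)=\operatorname{sign}(t)\,g\,
  \bigl\lfloor \abs t/g+2^{-r}\omega\bigr\rfloor,
  \qquad \SR(0,\omega)=0.
\end{equation}
\end{definition}

This is the usual implementation, which adds the word to the discarded bits and
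truncates. For uniform $\omega$ it is the operator $\SR_{p,r}$
of~\cite{effm25,effm26h}. Three properties follow directly from~\eqref{eq:sr}.
\begin{itemize}
\item[(R1)] $\SR(t,\omega)\in\{\llfloor t\rrfloor,\llceil t\rrceil\}$.
\item[(R2)] For fixed $\omega$, the map $t\mapsto\SR(t,\omega)$ is nondecreasing.
\item[(R3)] For uniform $\omega$, we have $\abs{\EE\,\SR(t,\omega)-t}\le2^{-r}u\abs t$.
\end{itemize}

Words are assigned to operations in advance. In particular, an operation consumes its
word even when its exact result belongs to $\FF$.

\begin{definition}[Sources of words]
Random words are \emph{$K$-wise independent} if any $K$ or fewer of them are
independent and uniform on $\Omega$. A \emph{linear generator with $L$ state bits}
maps a seed in $\GF^L$ to a sequence of words so that every output bit is an affine
function of the seed.
\end{definition}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses only (R1)--(R3). It therefore also covers
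the variants StochasticB and StochasticC described in~\cite[Sec.~3]{effm26s}.
\end{remark}

We need two lemmas. For a random variable $X$, write
$\norm X_q=(\EE\abs X^q)^{1/q}$. The first lemma relies on the inequality of
Rio~\cite[Thm.~2.1]{rio09}: if $q\ge2$ and $X_1,\dots,X_m$ are martingale
differences, then $\norm{\sum_jX_j}_q^2\le(q-1)\sum_j\norm{X_j}_q^2$.

\begin{lemma}\label{lem:product}
Let $q\ge2$, $0<c\le3$, $\beta\ge0$, and
$\varepsilon=u(\sqrt{qh}+h\beta)\le1/18$. Let $\theta_1,\dots,\theta_m$, with
$m\le h$, be adapted to a filtration $(\mathcal G_j)$ and satisfy
$\abs{\theta_j}\le cu$ and $\abs{\EE(\theta_j\mid\mathcal G_{j-1})}\le cu\beta$. Then
$\norm{\prod_{j}(1+\theta_j)-1}_q\le3c\varepsilon$.
\end{lemma}

\begin{proof}
Put $\Pi_j=\prod_{i\le j}(1+\theta_i)$,
$\bar\theta_i=\EE(\theta_i\mid\mathcal G_{i-1})$, and $Z=\max_j\norm{\Pi_j-1}_q$. Then
\[
 \Pi_j-1=\sum_{i\le j}\Pi_{i-1}(\theta_i-\bar\theta_i)
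        +\sum_{i\le j}\Pi_{i-1}\bar\theta_i .
\]
Rio's inequality for the first sum and the triangle inequality for the second give
$Z\le(1+Z)(2cu\sqrt{qh}+cuh\beta)\le2c\varepsilon(1+Z)$. The claim follows because
$2c\varepsilon\le1/3$.
\end{proof}

The second lemma transfers tail bounds from independent to $K$-wise independent
words. Consider a binary tree with root $o$ and $N$ inner nodes, and denote the
children of $v$ by $v'$ and $v''$. Each node has a finite set of states, and each
leaf has a fixed state. Given $z\in(\Omega\cup\{*\})^N$, the state of an inner node is
\[
  X_v(z)=\phi_v\bigl(X_{v'}(z),X_{v''}(z),z_v\bigr)
\]
for a fixed function $\phi_v$. The symbol $*$ stands for an \emph{erased} word.

Fix $0<\rho\le1$. For $\omega\in\Omega^N$, let $\omega^*$ be obtained by erasing each
word independently with probability $\rho$. Let $\xi$ be uniform on $\Omega^N$, and
let $\mu_v$ be the distribution of $X_v(\xi^*)$. We say that $\omega$ \emph{forces} a
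set $T$ of root states if $X_o(z)\in T$ for every $z$ obtained by erasing any subset
of the words of $\omega$.

\begin{lemma}\label{lem:transfer}
Suppose that $\sum_s\sqrt{\mu_v(s)}\le W$ for every inner node $v$. If the words of
$\omega$ are $K$-wise independent, with $K\ge2$, then for every $T$
\[
  \PP(\omega\text{ forces }T)\le4\mu_o(T)+3NW(1-\rho)^{K/10}.
\]
\end{lemma}

\begin{proof}
If $\rho=1$ and some $\omega$ forces $T$, then $\mu_o(T)=1$. We may thus assume
$\rho<1$. Let $k=\lfloor(K-2)/4\rfloor$, so that $4k+2\le K\le5(k+1)$.

\emph{Erasures damp high degrees.}
Identify $\Omega$ with $\GF^r$, and expand functions on $\Omega^N$ in the characters
$\chi_\alpha(\omega)=(-1)^{\sum_v\langle\alpha_v,\omega_v\rangle}$. The degree
$\abs\alpha$ is the number of nodes with $\alpha_v\ne0$. A function of degree at most
$K$ has the same expectation at $\omega$ as at $\xi$.

For a fixed $\omega$, let $F_v(\omega)$ be the probability vector with entries
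$F_{v,s}(\omega)=\PP(X_v(\omega^*)=s)$. Put
$\psi_\alpha=\EE(\chi_\alpha(\xi)\mid\xi^*)$. This variable equals $\chi_\alpha(\xi)$
if no word with $\alpha_v\ne0$ is erased, and it is zero otherwise. The $\psi_\alpha$
are therefore orthogonal, with $\EE\psi_\alpha^2=(1-\rho)^{\abs\alpha}$. The
coefficients of $F_{v,s}$ are
$\widehat F_{v,s}(\alpha)=\EE(\mathbf 1\{X_v(\xi^*)=s\}\,\psi_\alpha)$, so Bessel's
inequality gives
$\sum_\alpha(1-\rho)^{-\abs\alpha}\widehat F_{v,s}(\alpha)^2\le\mu_v(s)$. Hence
\begin{equation}\label{eq:tail}
  \sum_{\abs\alpha>k}\widehat F_{v,s}(\alpha)^2\le(1-\rho)^{k+1}\mu_v(s).
\end{equation}

\emph{The low-degree parts nearly satisfy the recurrence.}
Erasures in disjoint subtrees are independent. Consequently
$F_v=\Phi_v(F_{v'},F_{v''})$, where
\[
 \Phi_v(f,g)=\sum_{s',s''}f_{s'}g_{s''}
 \bigl((1-\rho)\,\mathbf e_{\phi_v(s',s'',\omega_v)}
       +\rho\,\mathbf e_{\phi_v(s',s'',*)}\bigr)
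\]
and the $\mathbf e_s$ are unit vectors. This bilinear map depends on $\omega$ only
through $\omega_v$, and it satisfies
$\norm{\Phi_v(f,g)}_{\ell^1}\le\norm f_{\ell^1}\norm g_{\ell^1}$. Let $P_v$ be the
part of $F_v$ of degree at most $k$, and set
\[
  D_v=\Phi_v(P_{v'},P_{v''})-P_v .
\]
The three objects $F_{v'}$, $F_{v''}$, and $\Phi_v$ depend on disjoint sets of words.
Thus $\Phi_v(P_{v'},P_{v''})$ consists of exactly those terms of the expansion of
$F_v$ that have degree at most $k$ in each of the two subtrees. These include all the
terms of $P_v$. It follows that $D_v$ is a sum of some of the terms of $F_v$ with
degrees between $k+1$ and $2k+1$. In particular $D_{v,s}^2$ has degree at most $K$,
and by~\eqref{eq:tail}
\[
  \EE D_{v,s}(\omega)^2=\EE D_{v,s}(\xi)^2\le(1-\rho)^{k+1}\mu_v(s).
\]
Taking square roots and summing over $s$ and $v$, we find that
$\Delta=\sum_v\norm{D_v(\omega)}_{\ell^1}$ satisfies
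\begin{equation}\label{eq:defect}
  \EE\Delta\le NW(1-\rho)^{K/10}.
\end{equation}

\emph{Propagation to the root.}
Let $e_v=\norm{F_v(\omega)-P_v(\omega)}_{\ell^1}$, which is zero at the leaves. The
identity
\[
 F_v-P_v=\Phi_v(F_{v'}-P_{v'},F_{v''})+\Phi_v(P_{v'},F_{v''}-P_{v''})+D_v
\]
gives $1+e_v\le(1+e_{v'})(1+e_{v''})+\norm{D_v}_{\ell^1}$. By induction,
$1+e_o\le\exp(\Delta)$.

Put $f=\sum_{s\in T}F_{o,s}$ and $Q=\sum_{s\in T}P_{o,s}$. If $\omega$ forces $T$,
then $f(\omega)=1$. If also $\Delta\le1/3$, then $e_o<1/2$ and so $Q(\omega)>1/2$.
Since $Q$ is the part of $f$ of degree at most $k$, and $0\le f\le1$,
\[
  \EE Q(\omega)^2=\EE Q(\xi)^2\le\EE f(\xi)^2\le\EE f(\xi)=\mu_o(T).
\]
Markov's inequality gives $\PP(Q(\omega)>1/2)\le4\mu_o(T)$ and
$\PP(\Delta>1/3)\le3\,\EE\Delta$. Now use~\eqref{eq:defect}.
\end{proof}

\begin{remark}
The idea of isolating the terms whose degree has just passed a threshold, and of
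bounding them through second moments, is due to Forbes and
Kelley~\cite[Sec.~6]{fk18}. They apply it to programs that read their input
sequentially. Here the defects are propagated along the tree itself, so $W$ measures
the state of one node, however many intermediate results must be stored.
\end{remark}

\section{Arithmetic expressions}
\label{sec:expr}

An \emph{expression tree} is a binary tree whose leaves hold real numbers and whose
$N$ inner nodes hold operations $\circ\in\{+,\times\}$. Each inner node is declared
either \emph{rounded} or \emph{exact}. Exact nodes express changes of sign, hence
subtraction, and the multiplication inside a fused multiply-add (FMA). An input may
appear at several leaves, but each intermediate result is used once.

At a leaf with value $y_v$, put $\widehat y_v=y_v$ and $A_v=\abs{y_v}$. At an inner
node, put
\[
 y_v=y_{v'}\circ y_{v''},\qquad A_v=A_{v'}\circ A_{v''},\qquad
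 \widehat y_v=
 \begin{cases}
  \SR(\widehat y_{v'}\circ\widehat y_{v''},\omega_v),&v\text{ rounded},\\
  \widehat y_{v'}\circ\widehat y_{v''},&v\text{ exact}.
 \end{cases}
\]
Exact nodes need no words, and in the analysis we give them independent uniform ones.
As in~\cite{deps25}, the \emph{chain length} $h_v$ is $0$ at a leaf,
$\max(h_{v'},h_{v''})$ at a sum, and $h_{v'}+h_{v''}$ at a product, increased by one
if $v$ is rounded. We omit the subscript at the root and assume $h\ge1$. When
$y\ne0$, the condition number is $\kappa=A/\abs y$.

\begin{theorem}\label{thm:main}
Let an expression tree be evaluated with $K$-wise independent words, where $K\ge2$.
Let $0<\lambda<1$, and suppose that
\begin{equation}\label{eq:eps}
 \varepsilon=\Bigl(\sqrt{h\ln(60/\lambda)}+\frac h{2^r}
   +\frac{50\,h\ln(11N/\lambda)}{K}\Bigr)u\le\frac1{18}.
\end{equation}
Then $\abs{\widehat y-y}\le50\,\varepsilon A$ with probability at least $1-\lambda$.
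\end{theorem}

\begin{proof}
Set $\rho=\min\{1,50\ln(11N/\lambda)/K\}$ and $\beta=2^{-r}+\rho$. For
$4\le q\le\ln(60/\lambda)$, put $\varepsilon_q=u(\sqrt{qh}+h\beta)$. Note that
$2u\le\varepsilon_q\le\varepsilon$.

\emph{Step 1: an enclosure that tolerates erasures.}
Given $z\in(\Omega\cup\{*\})^N$, we attach an interval $I_v$ to each node. At a leaf,
$I_v=\{y_v\}$. At an inner node, let
\[
  J_v=[t^-,t^+]=\{s'\circ s'':s'\in I_{v'},\ s''\in I_{v''}\},
\]
\[
 \widetilde J_v=
 \begin{cases}
  [\SR(t^-,z_v),\SR(t^+,z_v)],&v\text{ rounded and }z_v\ne *,\\
  [\,\llfloor t^-\rrfloor,\llceil t^+\rrceil\,],&v\text{ rounded and }z_v=*,\\
  J_v,&v\text{ exact}.
 \end{cases}
\]
Finally, let $I_v$ be the smallest interval that contains $\widetilde J_v$ and has
endpoints in $\eta_v\mathbb Z$, where $\eta_v=uA_v/N$. If $A_v=0$, induction shows
that $\widetilde J_v=\{0\}$, so $I_v=\{0\}$.

These intervals are the states to which we shall apply Lemma~\ref{lem:transfer}. By
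(R1), (R2), and induction,
\begin{equation}\label{eq:enclose}
  \widehat y_v(\omega)\in I_v(z)
  \quad\text{for every $z$ obtained by erasing words of $\omega$.}
\end{equation}

\emph{Step 2: the enclosure is narrow for independent words.}
In this step $\widehat y_v=\widehat y_v(\xi)$ and $I_v=I_v(\xi^*)$. We claim that
$d_v=\max_{s\in I_v}\abs{s-y_v}$ satisfies
\begin{equation}\label{eq:radius}
  \norm{d_v}_q\le17\,\varepsilon_qA_v .
\end{equation}
Reveal the words and the erasures node by node, children before parents. All
conditional means below refer to this filtration.

Write $\widehat y_v=(\widehat y_{v'}\circ\widehat y_{v''})(1+\delta_v)$, and write
the endpoints of $\widetilde J_v$ as $t^\pm(1+\delta_v^\pm)$. A relative error is
taken to be zero when the value being rounded is zero. These three errors have
modulus at most $u$ and vanish at exact nodes. By (R3), and because an erasure has
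probability $\rho$, their conditional means have modulus at most $u\beta$.

Define $\widehat A_v=(\widehat A_{v'}\circ\widehat A_{v''})(1+\delta_v)$, starting
from $\widehat A_v=A_v$ at the leaves. Then $\abs{\widehat y_v}\le\widehat A_v$.
Expanding the recurrences gives $\widehat y_v=\sum_jc_j\Pi_j$ and
$\widehat A_v=\sum_j\abs{c_j}\Pi_j$. Here the $c_j$ are constants with
$\sum_jc_j=y_v$ and $\sum_j\abs{c_j}=A_v$, and each $\Pi_j$ is the product of the
factors $1+\delta_w$ over a fixed set of at most $h$ distinct nodes.
Lemma~\ref{lem:product} with $c=1$ yields
\begin{equation}\label{eq:centre}
  \norm{\widehat y_v-y_v}_q\le3\varepsilon_qA_v,\qquad
  \norm{\widehat A_v-A_v}_q\le3\varepsilon_qA_v .
\end{equation}

Denote the length of an interval $I$ by $\abs I$, and let
$M_v=\widehat A_v+\abs{I_v}$. At an inner node put
$a=\widehat A_{v'}\circ\widehat A_{v''}$ and $M=a+\abs{J_v}$. Then
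\[
  M\le M_{v'}\circ M_{v''}.
\]
For a sum this is an equality. For a product, translate the two intervals by
$-\widehat y_{v'}$ and $-\widehat y_{v''}$. By~\eqref{eq:enclose} they become
$[-a_1,b_1]$ and $[-a_2,b_2]$ with $a_i,b_i\ge0$. Their product has length
\[
 \max(a_1a_2,b_1b_2)+\max(a_1b_2,a_2b_1)\le(a_1+b_1)(a_2+b_2).
\]
Hence $\abs{J_v}\le\widehat A_{v'}\abs{I_{v''}}+\widehat A_{v''}\abs{I_{v'}}
+\abs{I_{v'}}\abs{I_{v''}}$, which is the required inequality.

Next define $\theta_v$ by
\[
 \widehat A_v+\abs{\widetilde J_v}
   =M+a\delta_v+t^+\delta_v^+-t^-\delta_v^-=M(1+\theta_v),
\]
with $\theta_v=0$ if $M=0$. The quantities $M$, $a$, and $t^\pm$ are known before $v$
is revealed. Moreover $a\le M$, and $\abs{t^\pm}\le M$ because $J_v$ contains a point
of modulus at most $a$. Thus $\abs{\theta_v}\le3u<1$, the conditional mean of
$\theta_v$ has modulus at most $3u\beta$, and $\theta_v=0$ at exact nodes. Passing
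from $\widetilde J_v$ to $I_v$ adds at most $2\eta_v$ to the length, so
\[
  M_v\le(M_{v'}\circ M_{v''})(1+\theta_v)+2\eta_v .
\]

Expanding this recurrence gives $M_v\le\sum_j\tilde c_j\Theta_j$, where the
$\tilde c_j\ge0$ are constants and each $\Theta_j$ is the product of the factors
$1+\theta_w$ over a fixed set of at most $h$ distinct nodes. The total
$\widetilde A_v=\sum_j\tilde c_j$ obeys
$\widetilde A_v=(\widetilde A_{v'}\circ\widetilde A_{v''})+2\eta_v$. If the subtree
of $v$ has $N_v$ inner nodes, induction gives
\[
  A_v\le\widetilde A_v\le(1+2u/N)^{N_v}A_v\le\exp(2u)A_v .
\]
Since $2u\le\varepsilon_q\le1/18$, we have $\widetilde A_v\le1.06A_v$ and
$\widetilde A_v-A_v\le1.06\,\varepsilon_qA_v$. Now
$d_v\le\abs{\widehat y_v-y_v}+M_v-\widehat A_v$, and therefore
\[
 d_v\le\abs{\widehat y_v-y_v}+\abs{\widehat A_v-A_v}
      +(\widetilde A_v-A_v)+\sum_j\tilde c_j\abs{\Theta_j-1}.
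\]
By~\eqref{eq:centre} and Lemma~\ref{lem:product} with $c=3$, the $q$-norm of the
right-hand side is at most $(3+3+1.06+9.54)\varepsilon_qA_v$. This
proves~\eqref{eq:radius}.

\emph{Step 3: a bound on $W$.}
A node with $A_v=0$ has a single state. At any other inner node, put
$c=y_v/\eta_v$, and give the state $[i\eta_v,j\eta_v]$ the weight
$w_{ij}=(1+(i-c)^2)(1+(j-c)^2)$. Comparison with an integral shows that
$\sum_{i,j}w_{ij}^{-1}\le(1+\pi)^2$. The weight of $I_v$ is at most
$(1+d_v^2/\eta_v^2)^2$, so the Cauchy--Schwarz inequality gives
\[
  \sum_s\sqrt{\mu_v(s)}\le(1+\pi)\bigl(1+\norm{d_v}_4^2/\eta_v^2\bigr).
\]
Since $h\le N$ and $\beta\le2$, we have $\varepsilon_4\le4uN$.
Then~\eqref{eq:radius} gives $\norm{d_v}_4/\eta_v\le68N^2$, and we may take
$W=20000N^4$.

\emph{Step 4: transfer.}
We may assume $A>0$. Let $T$ be the set of root intervals that are not contained in
$[y-50\varepsilon A,\,y+50\varepsilon A]$. By~\eqref{eq:radius} with
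$q=\ln(60/\lambda)$ and Markov's inequality,
$\mu_o(T)\le(17/50)^q\le\lambda/60$. If
$\abs{\widehat y(\omega)-y}>50\varepsilon A$, then $\omega$ forces $T$
by~\eqref{eq:enclose}. Lemma~\ref{lem:transfer} bounds the probability of this event by
\[
  \frac\lambda{15}+60000N^5\Bigl(\frac\lambda{11N}\Bigr)^5<\lambda.\qedhere
\]
\end{proof}

\begin{remark}
Mutually independent words are $K$-wise independent for every $K$, so for them the
third term of~\eqref{eq:eps} can be made arbitrarily small. This confirms, for all
expression trees, that the rule $r\approx(\log_2h)/2$ proposed in~\cite{effm26h} is
sufficient. Condition~\eqref{eq:eps} does not require $hu<1$. We have not tried to
optimise the constants.
\end{remark}

\section{Recursive and pairwise summation}
\label{sec:sum}

For a summation tree, $h$ is the height and $A=\sum_i\abs{a_i}$. We begin with
recursive summation of $a_0,\dots,a_n\in\FF$,
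\[
  \widehat s_0=a_0,\qquad \widehat s_i=\SR(\widehat s_{i-1}+a_i,\omega_i),
\]
for which $h=N=n$. Let $s=\sum_ia_i$, and let $b_i$ be the leading bit of $\omega_i$.

Put $B=2^p=2/u$. The elements of $\FF$ in $[B/2,B]$ are the integers, and those in
$[B,2B]$ are the even integers. By~\eqref{eq:sr}, a positive midpoint between two
consecutive elements of $\FF$ is rounded up exactly when $b_i=1$. Adding $1/2$ below
$B$ therefore adds the bit $b_i$ to the accumulator. A later jump above $B$ causes a
rounding error only if the accumulated integer is odd. This allows the input to test
a parity of earlier random bits.

Let $n\ge L+2$ and $m=\lfloor n/(L+2)\rfloor$. Divide the first $m(L+2)$ additions
into $m$ consecutive blocks of length $L+2$. A \emph{parity relation} in a block is
an equation
\begin{equation}\label{eq:relation}
  b_t\equiv\gamma+\sum_{i\in S}b_i\pmod2,
\end{equation}
where $\gamma\in\{0,1\}$, the set $S\cup\{t\}$ lies among the last $L+1$ positions of
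the block, and every element of $S$ precedes $t$. The set $S$ may be empty.

\begin{lemma}\label{lem:gadget}
Fix one parity relation in each block. Let $a_0$ be an even integer and $J<B$ an
integer such that
\[
  B\le a_0\le2B-n,\qquad B/2\le a_0-J\le B-n .
\]
There are two inputs $a^+$ and $a^-$, with first entry $a_0$ and other entries in
$\{0,\frac12,-J,J,J+1\}$, for which the following hold whenever the words satisfy the
relations.
\begin{enumerate}
\item[(i)] In both runs $\widehat s_i=a_0-\tau_iJ+k_i$, where $k_i$ is an integer in
$[0,n]$ and $\tau_i\in\{0,1\}$ depends only on $i$.
\item[(ii)] At each of the $m$ positions $t$, the rounding error for $a^+$ exceeds
that for $a^-$ by exactly $1$. All other rounding errors are the same in the two runs.
\end{enumerate}
\end{lemma}

\begin{proof}
In each block, place $-J$ at the first position, $1/2$ at the positions in $S$, and
$J+c$ at position $t$. Take $c=\gamma$ for $a^+$ and $c=1-\gamma$ for $a^-$. All
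remaining entries are zero.

Suppose that block $j$ starts from $a_0+k$, where $k$ is even and
$0\le k\le(j-1)(L+2)$. Adding $-J$ is exact. The additions of $1/2$ take place in
$[B/2,B)$, because $k+L\le n-2$. Each of them increases the accumulator by $b_i$ and
has error $b_i-1/2$. At position $t$, the value to be rounded is the integer
\[
  a_0+k+c+\sum_{i\in S}b_i\in[B,2B).
\]
If it is even there is no error, and if it is odd the error is $2b_t-1$.
By~\eqref{eq:relation}, it is odd for $a^+$ exactly when $b_t=1$, and odd for $a^-$
exactly when $b_t=0$. The two errors are therefore $b_t$ and $b_t-1$.

The block ends at an even integer between $a_0+k$ and $a_0+k+L+2$, which completes
the induction. In (i), $\tau_i=1$ from the first position of each block up to
position $t-1$, and $\tau_i=0$ elsewhere.
\end{proof}

\begin{theorem}\label{thm:linear}
Let the words come from a linear generator with $L$ state bits, with any $r\ge1$.
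Suppose that $m=\lfloor n/(L+2)\rfloor\ge1$ and $mnu\le1$. Then there are
$a^+,a^-\in\FF^{n+1}$, each with $\kappa\le2$, such that for every seed recursive
summation of at least one of them gives
\[
  \frac{\abs{\widehat s_n-s}}{\abs s}\ge\frac{mu}6 .
\]
Consequently, for any distribution of the seed, one fixed input has an error this
large with probability at least $1/2$.
\end{theorem}

\begin{proof}
The last $L+1$ leading bits of a block are affine functions on $\GF^L$, so their
linear parts are dependent. Hence each block has a parity relation that holds for all
seeds. Since $n\le1/u=B/2$, Lemma~\ref{lem:gadget} applies with $a_0=B$ and $J=n$.

Both exact sums lie in $[B,B+n]\subseteq[B,3B/2]$. The negative entries add up to
$-mn$, so $\kappa\le1+2mn/B=1+mnu\le2$. By (ii), the two final errors differ by
exactly $m$. One of them has modulus at least $m/2$, and $(m/2)/(3B/2)=mu/6$.
\end{proof}

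\begin{remark}
With independent words, the error on either input has mean zero and variance at most
$m(L/4+1)$. Take $L=32$ and $n=34m$. In \textit{binary32} we may choose $m=496$. One
of the two absolute errors is then at least $248$ for every seed, whereas independent
words give a standard deviation below $67$. In \textit{binary64} we may choose
$m=10^7$, and the two figures become $5\times10^6$ and $9500$. In both cases
$n<2^{32}-1$, so the effect occurs within a single period of a full-period generator.
\end{remark}

\begin{corollary}\label{cor:sharp}
Let $K\ge2$ and $n^2u\le1$. Consider any summation tree of height $n$, or Horner's
algorithm in degree $n$. There are $K$-wise independent words and an input with
$\kappa\le2$ for which, with probability at least $3/16$, the relative error is at
least
\begin{equation}\label{eq:lower}
  \frac u{72}\Bigl(\sqrt n+\frac n{2^r}+\frac nK\Bigr).
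\end{equation}
\end{corollary}

\begin{proof}
A summation tree of height $n$ performs recursive summation along a longest path if
we place one summand in each subtree hanging from that path, one at its end, and
zeros elsewhere. Horner's algorithm does the same at $x=1$. It thus suffices to treat
recursive summation, for which we give three examples.

(a) Take $a_0=B/2$ and $a_i=1/2$ for $i\ge1$, with independent words. The error
$Z=\sum_i(b_i-1/2)$ satisfies $\EE Z^2=n/4$ and $\EE Z^4\le3(n/4)^2$. These moments
need only $4$-wise independence. By the Paley--Zygmund inequality,
$\abs Z\ge\sqrt n/4$ with probability at least $3/16$. Since $s\le B$, the relative
error is then at least $u\sqrt n/8$.

(b) Take $a_0=B/2$ and $a_i=2^{-r-1}$ for $i\ge1$. For any words the accumulator
never changes, and the relative error is at least $un2^{-r}/4$.

(c) If $n\ge K+2$, form blocks with $L=K$. Choose the words uniformly subject to the
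last $K+1$ leading bits of each block having even sum. These words are $K$-wise
independent, and every block has a parity relation. As in
Theorem~\ref{thm:linear}, one input has relative error at least
$mu/6\ge un/(24K)$ with probability at least $1/2$. If $n<K+2$, then
$n/K\le2\sqrt n$, and example (a) already gives the error $un/(24K)$.

Choosing the example for the largest of the three terms proves~\eqref{eq:lower}.
\end{proof}

\begin{remark}\label{rem:rules}
Fix $\lambda<3/16$ and assume $h^2u\le1$ and $2^r\ge\sqrt h$. For recursive
summation, the degree of independence that guarantees an error
$\mathcal O(\sqrt h\,u)$ lies between orders $\sqrt n$ and $\sqrt n\log n$. For
pairwise summation of $n$ numbers, $h=\lceil\log_2n\rceil$, and it lies between
orders $(\log n)^{1/2}$ and $(\log n)^{3/2}$. Pairwise summation therefore tolerates
far weaker sources.
\end{remark}

The inputs of Lemma~\ref{lem:gadget} cross the same power of two many times. A sum of
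nonnegative terms crosses each power of two at most once, and a constant degree of
independence is then enough. Experiments on such sums need not reveal the third term
of~\eqref{eq:law}.

\begin{proposition}\label{prop:positive}
Let $a_0,\dots,a_n\in\FF$ be nonnegative, and let the words be $4$-wise independent.
Let $0<\lambda<1$, and suppose that
$\varepsilon'=4u(1+n2^{-r}+9\lambda^{-1/4}\sqrt n)\le1$. Then recursive summation
satisfies $\abs{\widehat s_n-s}\le\varepsilon's$ with probability at least
$1-\lambda$.
\end{proposition}

\begin{proof}
Assume $s>0$, and put $t_i=\widehat s_{i-1}+a_i$ and $g_e=u2^e$. The steps with
$t_i\in[2^e,2^{e+1})$ are consecutive. At all of them except possibly the first,
$\widehat s_{i-1}$ is a multiple of $g_e$, so the error is $g_e\zeta_{i,e}$, where
\[
 \zeta_{i,e}=\lfloor a_i/g_e+2^{-r}\omega_i\rfloor-a_i/g_e,
 \qquad \abs{\EE\zeta_{i,e}}\le2^{-r}.
\]
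Let $Z_e$ be the largest modulus of $\sum_i(\zeta_{i,e}-\EE\zeta_{i,e})$ over all
intervals of indices. The summands are $4$-wise independent centred Bernoulli
variables, so a sum of $\ell$ of them has fourth moment at most $\ell^2/4$. Every
interval is a disjoint union of at most two dyadic intervals of each length, and
there are at most $n/\ell$ dyadic intervals of length $\ell$. Hence
\[
 \norm{Z_e}_4\le2\sum_{\ell=2^j\le n}
   \Bigl(\frac n\ell\cdot\frac{\ell^2}4\Bigr)^{1/4}\le9\sqrt n .
\]
Since $\sum_{2^e\le2s}g_e\le4us$, the triangle inequality and Markov's inequality
show that, with probability at least $1-\lambda$,
\[
  \sum_{2^e\le2s}g_e\,(1+n2^{-r}+Z_e)\le\varepsilon's .
\]
On this event, if $t_1,\dots,t_i\le2s$, then the accumulated error after step $i$ has
modulus at most $\varepsilon's\le s$, and so $t_{i+1}\le2s$. Induction completes the
proof.
\end{proof}

\section{Horner's algorithm}
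\label{sec:horner}

Horner's algorithm evaluates $P(x)=\sum_{i=0}^nc_ix^{n-i}$ by starting from $c_0$
and, at step $i$, multiplying by $x$ and adding $c_i$. It is an expression tree with
$N=2n$ and $A=\sum_i\abs{c_i}\abs x^{n-i}$. Theorem~\ref{thm:main} applies with
$h=2n$ when the two operations are rounded separately. It applies with $h=n$ to the
FMA implementation, which~\cite{effm26h} leaves for future work.

Proposition~\ref{prop:positive} has no analogue here. Multiplication by a number
slightly below one can play the role of the negative summands.

\begin{theorem}\label{thm:horner}
Consider Horner's algorithm with separately rounded operations and words from a
linear generator with $L$ state bits. Let $m=\lfloor n/(L+2)\rfloor\ge1$ and
$j=r+1+\lceil2\log_2n\rceil$, and suppose that $p\ge2j+2$. There are two polynomials
of degree $n$ with positive coefficients in $\FF$ such that, for every seed, at least
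one of them is evaluated at $x=1-2^{-j}$ with relative error at least $mu/12$.
\end{theorem}

\begin{proof}
The words of the $n$ additions satisfy a parity relation in each block. Put
\[
  a_0=B+2^j-2n,\qquad J=2^{j+1},\qquad G=2^{p-j}.
\]
Since $n\ge3$, we have $j\ge6$ and $2J\le G\le B/64$. Also
$2^j\ge2^{r+1}n^2\ge4n^2$. Thus Lemma~\ref{lem:gadget} applies. For each of its two
inputs, define
\[
  c_0=a_0,\qquad c_i=a_i+G+\sigma_{i-1}\quad(1\le i\le n),
  \qquad\text{where }\sigma_i=1-2\tau_i .
\]
For $i\ge1$ these are positive multiples of $1/2$ smaller than $B/2$, so they belong
to $\FF$.

We claim that Horner's algorithm produces the same values $\widehat s_i$ as recursive
summation of $a$. By (i), $\widehat s_i=B+\sigma_i2^j-(2n-k_i)$, and hence
\[
  x\widehat s_i=(\widehat s_i-G-\sigma_i)+(2n-k_i)2^{-j}.
\]
This number lies in $[B/2,B)$. Its first term is an integer, and its second term lies
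in $[n2^{-j},2n2^{-j}]\subset(0,2^{-r})$. By~\eqref{eq:sr}, it is rounded to
$\widehat s_i-G-\sigma_i$ for every word. Adding $c_{i+1}$ gives
$\widehat s_i+a_{i+1}$ before rounding, which proves the claim.

The errors of step $i$ enter the final error with the factor $x^{n-i}$. The
multiplication errors of the two runs differ by at most $n2^{-j}$ per step. By (ii),
the two final errors therefore differ by at least
\[
  mx^n-n^22^{-j}\ge m-(mn+n^2)2^{-j}\ge m-\tfrac12\ge\tfrac m2 .
\]
One of them has modulus at least $m/4$. Each step contributes an error of at most
$2$, so $0<P(x)\le\widehat s_n+2n\le3B/2$. The relative error is thus at least
$m/(6B)=mu/12$.
\end{proof}

\begin{remark}
Here $\kappa=1$. The proof uses only the parity relations, so it also applies, with
$L=K$, to the $K$-wise independent words in example (c) of
Corollary~\ref{cor:sharp}.
\end{remark}

\section{Shift-register generators}
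\label{sec:lfsr}

We now show that most LFSRs nearly attain the limit set by
Theorem~\ref{thm:linear}. Let $f=\sum_{i=0}^Lf_iX^i\in\GF[X]$ be irreducible of
degree $L$. The LFSR with feedback polynomial $f$ starts from $L$ uniform bits and
extends them to a sequence $(z_j)$ with $\sum_if_iz_{i+j}=0$ for all $j\ge0$. Its
words are consecutive disjoint groups of $r$ bits. Excluding the zero seed changes
any probability by at most $2^{-L}$.

\begin{theorem}\label{thm:lfsr}
Let $\Lambda=r+\log_2N$ and $L\ge10\Lambda$. For all but a fraction $2^{-L/2}$ of the
irreducible polynomials of degree $L$, the first $N$ words of the LFSR have both of
the following properties.
\begin{enumerate}
\item[(i)] For every expression tree with $N$ inner nodes and every $0<\lambda<1$
such that
\[
 \varepsilon=\Bigl(\sqrt{h\ln(60/\lambda)}+\frac h{2^r}
   +\frac{200\,h\Lambda\ln(11N/\lambda)}L\Bigr)u\le\frac1{18},
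\]
we have $\abs{\widehat y-y}\le50\,\varepsilon A$ with probability at least
$1-\lambda$ over the seed.
\item[(ii)] Consider a summation tree of height $n$, or Horner's algorithm in degree
$n$, with $N$ inner nodes and $n^2u\le1$. Some input with $\kappa\le2$ has relative
error at least $(\sqrt n+n2^{-r}+n/L)\,u/72$ with probability at least $3/16$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use a standard counting argument. We can write $z_j=\ell(X^j\bmod f)$, where
$\ell$ is a uniformly random linear functional on $\GF[X]/(f)$. A linear form
$\sum_jg_jz_j$ therefore vanishes for all seeds exactly when $f$ divides
$g=\sum_jg_jX^j$. It follows that the first $N$ words are $K$-wise independent unless
$f$ divides some nonzero $g$ whose support lies in at most $K$ of these words.

There are at most $(N2^r)^K=2^{K\Lambda}$ such polynomials, and each has at most
$Nr/L$ irreducible factors of degree $L$. The number of irreducible polynomials of
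degree $L$ is at least $2^L/(2L)$ \cite[Ch.~19]{shoup09}. The fraction that fail is
thus at most $2Nr\,2^{K\Lambda-L}\le2^{(K+1)\Lambda-L}$.

Choose $K=\lfloor L/(2\Lambda)\rfloor-1$. The fraction that fail is then at most
$2^{-L/2}$, and $K\ge\max\{4,L/(4\Lambda)\}$. Theorem~\ref{thm:main} gives (i). For
(ii), repeat the proof of Corollary~\ref{cor:sharp} with $L$ in place of $K$. Example
(a) applies because the words are $4$-wise independent, example (b) applies to any
words, and Theorem~\ref{thm:linear} replaces the construction in (c).
\end{proof}

For recursive summation and Horner's algorithm, with fixed $\lambda$ and
$r=\lceil(\log_2n)/2\rceil$, the quantity $\varepsilon$ in (i) is
$\mathcal O(\sqrt n\,u)$ once $L$ is of order $\sqrt n\log^2n$.

\begin{remark}
The need for so many state bits comes from linearity. Nisan's
generator~\cite{nisan92} has a seed of
$\mathcal O((b+r+\log(N/\lambda))\log N)$ bits. It changes by at most $\lambda$ the
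acceptance probability of any program that reads $N$ words in order and keeps $b$
bits of memory between words. For a fixed input in a $b$-bit format, recursive
summation and Horner's algorithm are such programs, so they inherit the error bounds
for independent words up to an additional failure probability $\lambda$.
Theorem~\ref{thm:linear} also does not apply to generators with a nonlinear output
stage, such as \texttt{xoroshiro128+}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For expression trees, the error of SR is bounded by three terms: the fluctuation
$\sqrt h\,u$, the bias $h2^{-r}u$ caused by short words, and a term $hu/K$, up to a
logarithm, caused by dependence between the words. When $h^2u\le1$, all three occur
in summation and in Horner's algorithm. In that range, a linear generator with a
fixed number of state bits has worst-case error linear in $h$, and longer words do
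not help. A specification of SR that is meant to guarantee the square-root bound must
therefore constrain the generator as well as $r$.

The lower bounds concern inputs tailored to the generator and make no claim about
typical data. We have not closed the factor $\log N$ between
Theorem~\ref{thm:main} and Corollary~\ref{cor:sharp}. It matters most for pairwise
summation, where it is comparable to $h$. Our upper bound also leaves out algorithms
that reuse intermediate results.

\begin{thebibliography}{99}

\bibitem{bm04}
H.~Bauke and S.~Mertens.
Pseudo random coins show more heads than tails.
\emph{J. Stat. Phys.} 114 (2004), 1149--1169.

\bibitem{chm21}
M.~P. Connolly, N.~J. Higham, and T.~Mary.
Stochastic rounding and its probabilistic backward error analysis.
\emph{SIAM J. Sci. Comput.} 43(1) (2021), A566--A585.

\bibitem{deps25}
P.~de Oliveira Castro, E.-M. El Arar, E.~Petit, and D.~Sohier.
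Error analysis of sum-product algorithms under stochastic rounding.
\emph{SIAM J. Sci. Comput.} 47(6) (2025), B1481--B1502.

\bibitem{di24}
P.~Drineas and I.~C.~F. Ipsen.
Stochastic rounding 2.0, with a view towards complexity analysis.
arXiv:2410.10517 (2024).

\bibitem{effm25}
E.-M. El Arar, M.~Fasi, S.-I. Filip, and M.~Mikaitis.
Probabilistic error analysis of limited-precision stochastic rounding.
\emph{SIAM J. Sci. Comput.} 47(5) (2025), B1227--B1249.

\bibitem{effm26h}
E.-M. El Arar, M.~Fasi, S.-I. Filip, and M.~Mikaitis.
Probabilistic error analysis of limited-precision stochastic rounding: Horner's
algorithm and pairwise summation.
arXiv:2603.24161 (2026).

\bibitem{effm26s}
E.-M. El Arar, M.~Fasi, S.-I. Filip, and M.~Mikaitis.
What is new in stochastic rounding: a survey on theory, hardware, and applications.
arXiv:2603.06060 (2026).

\bibitem{fk18}
M.~A. Forbes and Z.~Kelley.
Pseudorandom generators for read-once branching programs, in any order.
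In \emph{Proc. 59th IEEE FOCS} (2018). arXiv:1808.06265.

\bibitem{hi23}
E.~Hallman and I.~C.~F. Ipsen.
Precision-aware deterministic and probabilistic error bounds for floating point
summation.
\emph{Numer. Math.} 155 (2023), 83--119.

\bibitem{hlv18}
E.~Haramaty, C.~H. Lee, and E.~Viola.
Bounded independence plus noise fools products.
\emph{SIAM J. Comput.} 47(2) (2018), 493--523.

\bibitem{hmlf20}
M.~Hopkins, M.~Mikaitis, D.~R. Lester, and S.~Furber.
Stochastic rounding and reduced-precision fixed-point arithmetic for solving neural
ordinary differential equations.
\emph{Phil. Trans. R. Soc. A} 378 (2020). arXiv:1904.11263.

\bibitem{moore66}
R.~E. Moore.
\emph{Interval Analysis}. Prentice-Hall (1966).

\bibitem{nisan92}
N.~Nisan.
Pseudorandom generators for space-bounded computation.
\emph{Combinatorica} 12(4) (1992), 449--461.

\bibitem{rio09}
E.~Rio.
Moment inequalities for sums of dependent random variables under projective
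conditions.
\emph{J. Theoret. Probab.} 22 (2009), 146--163.

\bibitem{sss95}
J.~P. Schmidt, A.~Siegel, and A.~Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM J. Discrete Math.} 8(2) (1995), 223--250.

\bibitem{shoup09}
V.~Shoup.
\emph{A Computational Introduction to Number Theory and Algebra}, 2nd edn.
Cambridge University Press (2009).

\end{thebibliography}

\end{document}
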